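# Frame Bounds for Projective Riesz Energy Minimizers, Uniformly in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Hardin and Saff proved that, in a fixed dimension $d$, the $N$-point minimizers of the projective Riesz $s$-energy become nearly tight frames as $N\to\infty$. We show that the convergence is uniform in $d$. Moreover, in high dimensions neither high redundancy nor global minimality is needed. If $N>d\ge 6(s+2)$, the normalized frame bounds of every local minimizer lie between $1-C(s+2)/d$ and $1+C(s+2)/\sqrt d$, with $C$ absolute, and both error terms are of sharp order. We also bound the coherence and obtain the dimension-free rate $N^{-1/3}$.

## 1. Introduction

Let $\mathbb H$ be $\mathbb R$ or $\mathbb C$, and let $\mathcal S(d,N)$ be the set of $d\times N$ matrices $X$ whose columns $x_1,\dots,x_N$ are unit vectors in $\mathbb H^d$. The *frame bounds* $A$ and $B$ of $X$ are the smallest and largest eigenvalues of $XX^*$. They satisfy $A\le N/d\le B$, and $X$ is *tight* if $A=B$. The *coherence* $\xi(X):=\max_{i\ne j}|x_i^*x_j|$ measures the separation of the lines spanned by the columns.

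Benedetto and Fickus [3] showed that for $N\ge d$ all local minimizers of the frame potential $\sum_{i\ne j}|x_i^*x_j|^2$ are tight. Mixon, Needham, Shonkwiler and Villar [9] extended this to second-order critical points. Such frames may, however, contain repeated vectors. To force separation, Chen, Hardin and Saff [4] considered the problem

$$
\min_{X\in\mathcal S(d,N)}\sum_{i\ne j}G_s(x_i,x_j),\qquad 
G_s(x,y):=\begin{cases}-\log(1-|x^*y|^2),&s=0,\\ (1-|x^*y|^2)^{-s/2},&s>0.\end{cases}\tag{1.1}
$$

Let $D$ be the real dimension of the projective space $\mathbb{HP}^{d-1}$. For fixed $d$ and $s$, they proved that global minimizers $X_N$ satisfy $\frac1N X_NX_N^*\to\frac1d I$, and that $\xi(X_N)\le 1-cN^{-2/D}$ if $s>D$. They also raised the possibility of an estimate

$$
\Big\|X_NX_N^*-\frac Nd I\Big\|_F=O(N^{-q}),\qquad q>0.\tag{1.2}
$$

Anderson, Dostert, Grabner, Matzke and Stepaniuk [1] later found the order of the second term of the minimal energy; see [2] for homogeneous manifolds. For $0<s<D$, their estimates and positive definiteness bound the left side of (1.2) by $O(N^{1/2+s/(2D)})$.

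These results on (1.1) keep $d$ fixed and concern global minimizers. They do not apply when $N$ is a multiple or a power of a large $d$, which is the usual situation in frame theory. Nor do they apply to the local minimizers computed by the algorithm of [4].

We call $X$ *stable* if its energy in (1.1) is finite and has zero gradient and positive semidefinite Hessian at $X$. Every local minimizer of finite energy is stable. Our contributions are the following.

* **Bounds for every $N$.** If $N>d\ge6(s+2)$, every stable configuration satisfies
$$
1-C\,\frac{s+2}{d}\le\frac dN A\le\frac dN B\le1+C\,\frac{s+2}{\sqrt d},\qquad 
\xi(X)^2\le\min\Big\{\frac{C\sqrt N}{d},\frac{2\log N}{s+2}\Big\}.\tag{1.3}
$$
When $s$ is fixed and $N/d$ is bounded, (1.2) holds with $q=1/4$. See Theorems 4.1–4.3.

* **Convergence uniform in the dimension.** For every $s\ge0$, global minimizers satisfy $\|\frac dNXX^*-I\|\to0$ as $N\to\infty$, uniformly over $2\le d<N$. For $d\ge6(s+2)$ the rate is $N^{-1/3}$, and stability suffices. If also $s=0$ and $N$ is at most a fixed power of $d$, then $\|XX^*-\frac NdI\|$ is bounded. See Theorem 5.2 and Corollary 5.3. Theorem 5.4 improves the rate in each fixed dimension with $D>s$.

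* **Sharpness.** Over $\mathbb R$, both frame bound errors in (1.3) are attained by local minimizers, up to the value of $C$. In particular, near tightness of all local minimizers breaks down when $s$ reaches the order $\sqrt d$. See Theorem 6.1.

We do not prove (1.2) for fixed $d$, and we obtain no rate when $s\ge D$.

## 2. Energy background

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\circ$ is the entrywise product. The letter $C$ denotes absolute constants, and $C_s$ denotes constants depending only on $s$. Put

$$
\beta:=\dim_{\mathbb R}\mathbb H,\qquad D=\beta(d-1),\qquad p:=1+s/2,\qquad P_x:=xx^*.
$$

Up to an increasing affine transformation, the energy in (1.1) is $\mathcal E(X):=\sum_{i\ne j}f(|x_i^*x_j|^2)$, where

$$
f(t):=\int_0^t(1-u)^{-p}\,du=\sum_{k\ge1}\frac{b_k}{k}t^k,\qquad b_k:=\frac{(p)_{k-1}}{(k-1)!}.\tag{2.1}
$$

Here $(p)_k$ is the rising factorial. Note that $b_1=1$, $b_k\le b_{k+1}\le pb_k$ and $b_k\le C_sk^{p-1}$.

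Let $\sigma$ be the uniform probability measure on the unit sphere. For a unit vector $x$ and $x'\sim\sigma$, the variable $|x^*x'|^2$ has the Beta$(\beta/2,D/2)$ distribution. Its moments are $m_k:=(\beta/2)_k/(\beta d/2)_k$. Moreover,

$$
\int|x^*x'|^{2k}P_{x'}\,d\sigma(x')=\frac{m_k}{d}I+n_k\Big(P_x-\frac Id\Big),\qquad n_k:=\frac{2k\,m_k}{\beta d+2k}.\tag{2.2}
$$

Indeed, the left side commutes with the stabilizer of $x$, has trace $m_k$, and has eigenvalue $m_{k+1}$ on $x$.

For $X\in\mathcal S(d,N)$ set

$$
\mu:=\sum_i\delta_{x_i}-N\sigma,\qquad E_k:=\int P_x^{\otimes k}\,d\mu(x),\qquad \Sigma_k:=\sum_{i\ne j}|x_i^*x_j|^{2k}.
$$

Thus $E_0=0$ and $E_1=XX^*-\frac NdI$. The bounds of Welch [10] rest on the identity

$$
\varepsilon_k:=\|E_k\|_F^2=\Sigma_k+N-N^2m_k\ge0.\tag{2.3}
$$

In particular $\Sigma_1\ge N(N-d)/d$.

We will use the following theorem only for the finitely many dimensions $d<6(s+2)$.

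**Theorem 2.1** ([4, Theorem 6.4]). *Fix $d\ge2$ and $s\ge0$. If $X_N\in\mathcal S(d,N)$ are global minimizers of (1.1), then $\frac1NX_NX_N^*\to\frac1dI$ as $N\to\infty$.*

## 3. An overview of the optimality conditions

Unless stated otherwise, from now on

$$
X\in\mathcal S(d,N)\text{ is stable},\qquad N>d\ge6(s+2)=12p.\tag{3.1}
$$

### 3.1. First and second variations

Write $P_i=P_{x_i}$, $g_{ij}=x_i^*x_j$ and $t_{ij}=|g_{ij}|^2$. The matrices $\Gamma=(g_{ij})$ and $T=(t_{ij})$ are positive semidefinite. For $i\neq j$ let $w_{ij}:=(1-t_{ij})^{-p}$, and put

$$
\tau_i:=\sum_{j\ne i}t_{ij},\qquad \lambda_i:=\sum_{j\ne i}w_{ij}t_{ij},\qquad U_i:=\sum_{j\ne i}w_{ij}(1-t_{ij}).
$$

We often omit the subscript $ij$ from quantities attached to a pair. Bernoulli's inequality gives

$$
pt\le w-1\le ptw.\tag{3.2}
$$

Let $\Omega$ be the Hermitian matrix with $\Omega_{ii}=\lambda_i$ and $\Omega_{ij}=-w_{ij}g_{ij}$ for $i\ne j$. Let $Q$ be the orthogonal projection onto $\ker X$.

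**Lemma 3.1.** *We have $X\Omega=0$, and hence $\Omega=Q\Omega Q$. If $x_i^*z_i=0$ for all $i$, and $h_{ij}:=z_i^*x_j+x_i^*z_j$, then*

$$
\sum_{i,j}\Omega_{ji}\,z_i^*z_j\le\sum_{i\ne j}w\Big[\frac12|h|^2+\frac{p}{1-t}\big(\operatorname{Re}\bar gh\big)^2\Big].\tag{3.3}
$$

*Proof.* Since the gradient in $x_j$ vanishes, $\sum_{i\ne j}w_{ij}P_ix_j$ is a multiple of $x_j$. The multiple is $\lambda_j$, so $X\Omega=0$.

Replacing each $x_i$ by $(x_i+\epsilon z_i)/\|x_i+\epsilon z_i\|$ changes $t_{ij}$ to

$$
t+2\epsilon\operatorname{Re}\bar gh+\epsilon^2\Big(|h|^2+2\operatorname{Re}(\bar g\,z_i^*z_j)-t\big(\|z_i\|^2+\|z_j\|^2\big)\Big)+O(\epsilon^3).
$$

As $f'(t)=w$ and $f''(t)=pw/(1-t)$, inequality (3.3) says that the coefficient of $\epsilon^2$ in $\mathcal E$ is nonnegative. ∎

We apply (3.3) to $z_i=\bar c_i(I-P_i)v$, where $c\in\mathbb H^N$ and $v$ is a unit vector. Rank-one variations underlie the proof of the Benedetto–Fickus theorem [3, 9]. Projecting them to the tangent space and averaging is a familiar device in low-rank optimization; see for example [8]. Put

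$$
y:=X^*v,\qquad a_i:=|y_i|^2,\qquad u_{ij}:=x_i^*(I-P_j)v=y_i-g_{ij}y_j,
$$

$$
R_{ij}:=\operatorname{Re}(\bar c_ig_{ij}c_j),\qquad Z_{ij}:=|c_i|^2+|c_j|^2-2R_{ij}.
$$

Then $\Omega y=Qy=0$, and

$$
z_i^*z_j=c_i\bar c_j\,(1-a_i-a_j+\bar y_ig_{ij}y_j),\qquad h_{ij}=c_i\bar u_{ji}+\bar c_ju_{ij}.\tag{3.4}
$$

Also $\operatorname{Re}\bar gh=\operatorname{Re}v^*\zeta$, where

$$
\zeta:=c_i\bar g(I-P_i)x_j+c_jg(I-P_j)x_i=g(c_j-\bar gc_i)x_i+\bar g(c_i-gc_j)x_j.
$$

Both $|c_j-\bar gc_i|^2$ and $|c_i-gc_j|^2$ are at most $Z$. Hence

$$
(\operatorname{Re}\bar gh)^2\le2tZ\,(a_i+a_j).\tag{3.5}
$$

### 3.2. Averaging over directions

**Lemma 3.2.** *For every $c\in\mathbb H^N$,*

$$
(D-2)\,c^*\Omega c\le\beta\sum_iU_i|c_i|^2+\frac s2\sum_{i\ne j}wtZ.\tag{3.6}
$$

*In particular $\lambda_i\le\kappa U_i$, where $\kappa:=\beta/(D-2-s)$.*

*Proof.* Let $v$ run over the standard basis of $\mathbb H^d$ and, if $\mathbb H=\mathbb C$, also over its multiples by $\sqrt{-1}$. Then $\sum_vvv^*=\beta I$ and $\sum_vvv^T=(2-\beta)I$. We have

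$$
\|(I-P_i)x_j\|^2=1-t,\qquad x_j^*(I-P_i)(I-P_j)x_i=-\bar g(1-t),
$$

and $\operatorname{tr}[(I-P_i)(I-P_j)]=d-2+t$. It follows that

$$
\begin{aligned}
\sum_vz_i^*z_j&=\beta c_i\bar c_j(d-2+t),\\
\sum_v|h|^2&=(1-t)\big[\beta(|c_i|^2+|c_j|^2)-2(2-\beta)R\big],\\
\sum_v(\operatorname{Re}\bar gh)^2&=\|\zeta\|^2=t(1-t)Z.
\end{aligned}
$$

Summing (3.3) over $v$ therefore gives

$$
D\,c^*\Omega c\le\beta\sum_iU_i|c_i|^2-2\sum_{i\ne j}w(1-t)R+p\sum_{i\ne j}wtZ.
$$

Since $\sum_{i\ne j}wtZ-2\sum_{i\ne j}w(1-t)R=2c^*\Omega c$, this is (3.6). For the last assertion take $c=e_i$. ∎

**Lemma 3.3.** *Let $L:=(N-d+2)/(d-3-3s)$. Then $\tau_i\le\lambda_i\le L$ and $Q_{ii}\le L/(1+L)$ for every $i$. Moreover,*

$$
L\le\frac{6(N-d)}d,\qquad 1+L\le\frac Nd\Big(1+\frac{12p}d\Big)\le\frac{2N}d.\tag{3.7}
$$

*Proof.* Clearly $\tau_i\le\lambda_i$. The vector $\Gamma e_i$ is orthogonal to $\ker X$, so

$$
1=|(\Gamma e_i)^*(I-Q)e_i|^2\le(1+\tau_i)(1-Q_{ii}).
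$$

Thus $Q_{ii}\le\lambda/(1+\lambda)$, where $\lambda:=\max_j\lambda_j$. Since $N>d$, we have $\lambda>0$.

Next, $w(1-t)=1+\frac s2f(t)\le1+\frac s2tw$, whence $U_i\le N-1+\frac s2\lambda$. Using $Z\le2|c_i|^2+2|c_j|^2$ and $D-2\ge\beta(d-3)$ in (3.6), we obtain

$$
\Omega\preceq\theta I,\qquad\theta:=\frac{N-1+3s\lambda}{d-3}.
$$

Therefore $\Omega=Q\Omega Q\preceq\theta Q$. Comparing diagonal entries gives $\lambda\le\theta\lambda/(1+\lambda)$, that is, $1+\lambda\le\theta$. This rearranges to $\lambda\le L$.

Finally, (3.7) follows from $d-3-3s\ge d-6p\ge d/2$. ∎

## 4. Stable configurations as frames

We begin with the lower frame bound. The estimates for the coherence and the upper frame bound will follow from it.

**Theorem 4.1 (Lower frame bound).** *Under (3.1), $A\ge N/(d+Cp)$.*

*Proof.* Let $v$ be a unit eigenvector of $XX^*$ with eigenvalue $A$. Then $\sum_ia_i=A$ and $\Gamma y=Ay$.

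Let $c$ be a centered Gaussian vector with $\mathbb Ecc^*=V$, circularly symmetric if $\mathbb H=\mathbb C$. We make two choices of $V$ and of a number $\nu\le1$:

$$
(V,\nu)=(\Gamma\circ T,\,1)\qquad\text{or}\qquad(V,\nu)=\Big(Q,\,\frac L{1+L}\Big).
$$

In both cases $|V_{ij}|\le\nu$ for all $i,j$. We claim that if $\mathbb EZ_{ij}\le M\nu(1-t_{ij})$ for all $i\ne j$, then

$$
\frac{N(N-d)}d\le A\Big[\operatorname{tr}V+3L+3\nu(1+L)+(8+4M)p\nu L\Big].\tag{4.1}
$$

*Step 1: proof of (4.1).* We take expectations in (3.3). The entry $(V\Omega)_{ii}$ equals $\sum_{j\ne i}wt(1-t)$ for the first choice and $\lambda_i$ for the second. In both cases it lies in $[\tau_i,L]$. By (3.4), the left side of (3.3) has expectation

$$
\sum_i(V\Omega)_{ii}(1-2a_i)+\sum_{i,j}\Omega_{ji}V_{ij}g_{ij}\bar y_iy_j
\ \ge\ \Sigma_1-2LA-\sum_{i\ne j}wt|y_i||y_j|
\ \ge\ \frac{N(N-d)}d-3LA.
$$

We split the right side into three parts. The first is

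$$
\frac12\sum_{i\ne j}\mathbb E|h|^2=\sum_jV_{jj}\sum_i|u_{ij}|^2+(2-\beta)\sum_{i,j}V_{ij}u_{ij}u_{ji}.
$$

Here $\sum_i|u_{ij}|^2=A-2Aa_j+(1+\tau_j)a_j$, so the first sum is at most $A\operatorname{tr}V+\nu(1+L)A$. The second sum occurs only when $\mathbb H=\mathbb R$, and then it equals

$$
y^TVy+y^T(V\circ T)y-2\sum_ia_i(V\Gamma)_{ii}.
$$

For both choices $(V\Gamma)_{ii}\ge0$, and bounding row sums gives $\|V\circ T\|\le\nu(1+L)$. Also $y^TQy=0$ and $\|\Gamma\circ T\|\le1+L$. So the second sum is at most $2\nu(1+L)A$.

For the second part, $|u_{ij}|\le|y_i|+|y_j|$ gives $\mathbb E|h|^2\le8\nu(a_i+a_j)$. By (3.2),

$$
\frac12\sum_{i\ne j}(w-1)\,\mathbb E|h|^2\le8p\nu LA.
$$

For the third part, (3.5) and the hypothesis on $\mathbb EZ$ give

$$
\sum_{i\ne j}\frac{pw}{1-t}\,\mathbb E(\operatorname{Re}\bar gh)^2\le4Mp\nu LA.
$$

Together these estimates prove (4.1).

*Step 2: the choice $V=\Gamma\circ T$.* Here $\mathbb EZ=2(1-t^2)$, so $M=4$ is admissible. The bracket in (4.1) is at most $N+30p(1+L)\le N(1+60p/d)$. Hence

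$$
A\ge\frac{N-d}{d+60p}.\tag{4.2}
$$

If $N\ge d^2/p$, then $N-d\ge N(1-p/d)$, and the theorem follows.

*Step 3: the choice $V=Q$.* Suppose $N<d^2/p$. Since $1+\tau_i=x_i^*XX^*x_i\ge A$, we have, for any $N$,

$$
\sum_{j\ne i}t(w-1)=\lambda_i-\tau_i\le1+L-A.\tag{4.3}
$$

By (3.7) and (4.2), the right side is at most $1+72pN/d^2\le73$. As $t(w-1)\ge t^2/(1-t)$, every pair satisfies

$$
\frac1{1-t}=1+t+\frac{t^2}{1-t}\le75.
$$

Since $\mathbb EZ\le4\nu$, we may take $M=300$. By (4.2), $X$ has rank $d$, so $\operatorname{tr}Q=N-d$. By (3.7), the bracket in (4.1) is now at most

$$
N-d+CpL\le(N-d)(1+6Cp/d).
$$

Dividing by $N-d$ completes the proof. ∎

**Theorem 4.2 (Separation).** *Under (3.1), for every $i$,*

$$
p\sum_{j\ne i}t_{ij}^2\le\sum_{j\ne i}t_{ij}(w_{ij}-1)\le\frac{CpN}{d^2}.\tag{4.4}
$$

*Moreover,*

$$
\xi(X)^2\le\frac{C\sqrt N}d\qquad\text{and}\qquad\xi(X)^2\le1-N^{-2/(s+2)}\le\frac{2\log N}{s+2}.
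$$

*Proof.* Inserting (3.7) and Theorem 4.1 into (4.3), and using (3.2), gives (4.4). The first coherence bound is immediate. For the second, (3.2) and (3.7) give $w_{ij}\le1+pL\le2pN/d\le N$. ∎

Thus the coherence of every stable configuration tends to zero if $N=o(d^2)$. If $s+2=d/6$ and $N\ge2d$, it is within a factor $C\sqrt{\log N}$ of the Welch bound. The exponent in the last bound matches that of Damelin and Maymeskul [5] for global minimizers on a fixed sphere.

**Theorem 4.3 (Nearly tight).** *Under (3.1),*

$$
1-\frac{Cp}d\le\frac dNA\le\frac dNB\le1+C\min\Big\{\frac p{\sqrt d},\ \frac{pd}N+\frac{p^{3/2}}d\Big\},
$$

*and $\|XX^*-\frac NdI\|_F\le CpN/d^{5/4}$.*

*Proof.* The bound on $A$ follows from Theorem 4.1. Write

$$
\Omega=\operatorname{diag}(\lambda_i)+I-\Gamma-H,
$$

where $H$ has zero diagonal and $H_{ij}=(w_{ij}-1)g_{ij}$ for $i\ne j$. Let $v$ be a unit eigenvector of $XX^*$ with eigenvalue $B$. From $\Gamma y=By$ and $y^*\Omega y=0$ we get

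$$
B\le1+L-\frac{y^*Hy}{\|y\|^2}.\tag{4.5}
$$

By the Cauchy–Schwarz inequality, (3.2) and (4.4),

$$
\sum_j|H_{ij}|\le\Big(\sum_{j\ne i}(w-1)\Big)^{1/2}\Big(\sum_{j\ne i}t(w-1)\Big)^{1/2}\le\Big(pL\cdot\frac{CpN}{d^2}\Big)^{1/2}.
$$

Hence $\|H\|\le CpN/d^{3/2}$. With (4.5) and (3.7), this gives the first bound on $B$.

For the second, write $H=p(\Gamma\circ T-I)+H'$. By (3.2),

$$
0\le w-1-pt\le\min\{1,pt\}(w-1)\le\sqrt{pt}\,(w-1).
$$

So $|H'_{ij}|\le\sqrt p\,t(w-1)$, and (4.4) gives $\|H'\|\le Cp^{3/2}N/d^2$. Since $\Gamma\circ T\succeq0$, (4.5) yields $B\le1+L+p+Cp^{3/2}N/d^2$, as required.

Finally, expanding $\operatorname{tr}[(BI-XX^*)(XX^*-AI)]\ge0$ gives

$$
\Big\|XX^*-\frac NdI\Big\|_F^2\le d\Big(B-\frac Nd\Big)\Big(\frac Nd-A\Big)\le\frac{Cp^2N^2}{d^{5/2}}.\qquad∎
$$

## 5. Large $N$ behavior

The relative errors in Theorem 4.3 do not tend to zero when $d$ is fixed. To treat large $N$ we truncate the series (2.1), as in the linear programming bounds of [1]. The truncation degree is

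$$
K:=\min\{k\ge1:Nm_k\le1\}.
$$

As shown in the Appendix, for every integer $r\ge1$,

$$
N\sum_{k>K}b_km_k\le C_sK^p,\qquad K^{5p}\le C_{s,r}\max\{1,N/d^r\}.\tag{5.1}
$$

**Lemma 5.1.** *Under (3.1),*

$$
\sum_{k=1}^{K+1}b_k\varepsilon_k+\sum_{k\ge K}b_k\Sigma_k\le C_sNK^p.
$$

*Proof.* Consider

$$
\psi(t):=t(1-t)^{-p}-\kappa(1-t)^{1-p}=-\kappa+\sum_{k\ge1}\psi_kt^k,\qquad\psi_k=b_k\Big(1-\frac{\kappa s}{2k}\Big).
$$

Since $\kappa s\le1$, we have $b_k/2\le\psi_k\le b_k$. Under the Beta$(\beta/2,D/2)$ distribution, the means of $t(1-t)^{-p}$ and $(1-t)^{1-p}$ have ratio $(\beta/2)/(D/2-p)=\kappa$. So $\psi$ has mean zero, that is, $\kappa=\sum_k\psi_km_k$.

Lemma 3.2 gives $\sum_{i\ne j}\psi(t_{ij})\le0$. Hence $\sum_k\psi_k\Sigma_k\le N^2\sum_k\psi_km_k$. By (2.3) and (5.1),

$$
\sum_{k\le K}\psi_k\varepsilon_k+\sum_{k>K}\psi_k\Sigma_k\le N\sum_{k\le K}b_k+N^2\sum_{k>K}b_km_k\le C_sNK^p.
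$$

The two remaining terms are controlled by $\Sigma_K\le\varepsilon_K$ and $\varepsilon_{K+1}\le\Sigma_{K+1}+N$. ∎

**Theorem 5.2.** *Under (3.1),*

$$
\frac Nd-C_sK^p\min\{K,d\}\le A\le B\le\frac Nd+C_sK^pd.
$$

*If $s=0$, then also $B\le N/d+CK$. Consequently, if $d\ge12$ and $d<N\le d^r$, every stable configuration of the logarithmic energy satisfies $\|XX^*-\frac NdI\|\le C_r$.*

*Proof.* Fix a unit vector $v$ and put $\delta:=\|y\|^2-N/d$. Define the real numbers

$$
\alpha_k:=\sum_{i,j}t_{ij}^ka_j\quad(k\ge0),\qquad\rho_k:=\sum_{i,j}t_{ij}^{k-1}\bar y_ig_{ij}y_j\quad(k\ge1).
$$

Substituting $\sum_i\delta_{x_i}=N\sigma+\mu$ in these double sums and using (2.2), we find

$$
\alpha_k=\frac{N^2m_k}d+N(m_k+n_k)\delta+\alpha_k',\qquad\rho_k=\frac{N^2m_k}d+2Nm_k\delta+\rho_k'.\tag{5.2}
$$

The terms quadratic in $\mu$ are $\alpha_k'=\operatorname{tr}[(P_v\otimes E_k)E_{k+1}]$ and $\rho_k'=\operatorname{tr}[(P_v\otimes I^{\otimes(k-1)})E_k^2]$. They satisfy

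$$
|\alpha_k'|\le\sqrt{\varepsilon_k\varepsilon_{k+1}},\qquad0\le\rho_k'\le\varepsilon_k.\tag{5.3}
$$

*Step 1: $|\delta|\le C_sK^pd$.* The equation $y^*\Omega y=0$ reads $\sum_{k\ge1}b_k(\rho_k-\alpha_k)=0$. The diagonal terms of $\rho_k-\alpha_k$ cancel, so $|\rho_k-\alpha_k|\le2\Sigma_{k-1}$. Use this for $k>K$, and use (5.2) and (5.3) for $k\le K$. Lemma 5.1 gives

$$
N|\delta|\sum_{k\le K}b_k(m_k-n_k)\le C_sNK^p.
$$

All terms of the sum are positive, and $m_1-n_1\ge1/(d+2)$.

*Step 2: $\delta\ge-C_sK^{p+1}$.* Apply (3.3) with $c=e_j$. If $\mathbb H=\mathbb C$, average the result with that for $c=\sqrt{-1}\,e_j$. This gives

$$
\lambda_j(1-a_j)\le\sum_{i\ne j}\Big(f'(t)+\frac2\beta tf''(t)\Big)|u_{ij}|^2.
$$

Summing over $j$, we obtain $\sum_kb_kJ_k\ge0$, where

$$
J_k:=\sum_{i\ne j}\big[\eta_kt^{k-1}|u_{ij}|^2-t^k(1-a_j)\big],\qquad\eta_k:=1+\frac{2(k-1)}\beta\le2k.
$$

Each omitted diagonal term is at least $-1$. Expanding $|u_{ij}|^2$, we get

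$$
J_k\le N+\eta_k(\alpha_{k-1}-2\rho_k+\alpha_k)+\alpha_k-N^2m_k.
$$

Now insert (5.2), and use the identities $\eta_k(m_{k-1}-m_k)=(d-1)m_k$ and $\eta_k(m_k-n_{k-1})=m_k$. The terms in $N^2$ cancel, leaving

$$
J_k\le N+N\gamma_k\delta+Ck(\varepsilon_{k-1}+\varepsilon_k+\varepsilon_{k+1}),
$$

where

$$
\gamma_k:=\eta_k(m_{k-1}+n_{k-1}-3m_k+n_k)+m_k+n_k=dm_k\,\frac{\beta(d-2)+2}{\beta d+2k}.
$$

We use this bound for $k\le K$. For $k>K$, the inequality $|u_{ij}|^2\le1-t$ gives $J_k\le2k(\Sigma_{k-1}-\Sigma_k)$. Since $(k+1)b_{k+1}-kb_k\le2pb_k$, summation by parts yields

$$
\sum_{k>K}b_kJ_k\le2(K+1)b_{K+1}\Sigma_K+4p\sum_{k>K}b_k\Sigma_k.
$$

Lemma 5.1 now shows that $0\le N\delta\sum_{k\le K}b_k\gamma_k+C_sNK^{p+1}$. All $\gamma_k$ are positive and $\gamma_1\ge1/2$, which proves the claim.

*Step 3: $\delta\le CK$ when $s=0$.* In this case $\kappa=\sum_{k\ge1}m_k$, and (3.6) shows that $W:=\kappa NI-\Omega$ is positive semidefinite. By the Schur product theorem, so is $W':=(W_{ij}t_{ij}^K)$. The matrix $W-W'$ has zero diagonal and off-diagonal entries $g(1+t+\dots+t^{K-1})$. Hence

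$$
\kappa N\|y\|^2=y^*Wy\ge y^*(W-W')y=\sum_{k\le K}\rho_k-K\|y\|^2.
$$

The kernel $|x^*x'|^{2k-2}\operatorname{Re}(v^*P_xP_{x'}v)$ is positive semidefinite, by the same trace formula as for $\rho_k'$. The Cauchy–Schwarz inequality for the measures $\sum_i\delta_{x_i}$ and $\sigma$ gives $(m_k\|y\|^2)^2\le\rho_km_k/d$. Since $\|y\|^2\ge A>0$, it follows that

$$
(N+d\delta)\sum_{k=1}^Km_k\le\kappa N+K.
$$

As $dm_1=1$, we conclude from (5.1) that $\delta\le K+N\sum_{k>K}m_k\le CK$.

The last assertion of the theorem holds because $K\le C_r$ when $N\le d^r$, again by (5.1). ∎

**Corollary 5.3 (Nearly tight, uniformly in the dimension).** *Let $s\ge0$.*

1. *For all $N>d\ge6(s+2)$ and all stable $X\in\mathcal S(d,N)$,*
$$
\Big\|\frac dNXX^*-I\Big\|\le C_sN^{-1/3}.
$$
2. *If $X_{d,N}\in\mathcal S(d,N)$ are global minimizers of (1.1), then*
$$
\lim_{N\to\infty}\ \max_{2\le d<N}\Big\|\frac dNX_{d,N}X_{d,N}^*-I\Big\|=0.
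$$

*Proof.* If $N\le d^{3/2}$, Theorem 4.3 bounds the norm by $C_sd^{-1/2}\le C_sN^{-1/3}$. If $d^{3/2}\le N\le d^3$, it gives $C_s(d/N+1/d)\le2C_sN^{-1/3}$. If $N\ge d^3$, Theorem 5.2 and (5.1) with $r=3$ give the bound

$$
C_s\frac{d^2}N\Big(\frac N{d^3}\Big)^{1/5}\le C_s\frac{d^2}N\Big(\frac N{d^3}\Big)^{2/3}=C_sN^{-1/3}.
$$

This proves (1). Part (2) follows from (1) and Theorem 2.1. ∎

For global minimizers in a fixed dimension there is a better rate, valid without the restriction on $d$ in (3.1). Its proof starts from the classical comparison between polarization and energy; see [6].

**Theorem 5.4.** *Fix $d\ge2$ and $0\le s<D$. For global minimizers $X_N$ of (1.1), the norm $\|X_NX_N^*-\frac NdI\|_F$ is $O(N^{s/D})$ if $s>0$ and $O(\log N)$ if $s=0$.*

*Proof.* Moving $x_i$ to any unit vector $x$ cannot lower the energy. Since $f\ge0$, this gives $\sum_jf(|x^*x_j|^2)\ge\sum_{j\ne i}f(t_{ij})$. Averaging over $i$ and using (2.3), we see that

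$$
F(x):=\sum_jf(|x^*x_j|^2)-\sum_{k\ge1}\frac{b_k}k\max\{Nm_k-1,0\}\ge0.
$$

By (2.2), $\int F(x)(P_x-I/d)\,d\sigma(x)=\big(\sum_kb_kn_k/k\big)E_1$. As $\|P_x-I/d\|_F\le1$, we obtain

$$
n_1\|E_1\|_F\le\int F\,d\sigma=\sum_{k\ge1}\frac{b_k}k\min\{1,Nm_k\}.
$$

For fixed $d$ we have $b_k/k=O(k^{s/2-1})$ and $m_k=O(k^{-D/2})$. Splitting the sum at $k=N^{2/D}$ finishes the proof. ∎

## 6. Examples

We now show that the frame bounds in (1.3) are sharp. The examples come from strongly regular graphs, which Fickus, Jasper and Mixon [7] used to construct locally optimal line packings. We write $\asymp$ when the ratio of the two sides lies between positive absolute constants.

**Theorem 6.1.** *Let $\mathbb H=\mathbb R$, and let $n=k+l\ge11$ be a prime, where the integers $k,l$ satisfy either*

$$
\text{(a) } l<k\le\sqrt2\,l\qquad\text{or}\qquad\text{(b) } l=k+1.
$$

*Put $N=n^2$ and $d=kn+l$. For every $s\ge0$ with $6(s+2)\le d$, problem (1.1) has a local minimizer $X$ such that an eigenvalue $\Lambda_0$ of $XX^*$ satisfies*

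$$
\frac dN\Lambda_0-1\asymp\frac{(s+2)(k-l)}d.
$$

Case (b) gives $1-\frac dNA\asymp(s+2)/d$. Case (a) with $k=\lfloor4n/7\rfloor$ gives $\frac dNB-1\asymp(s+2)/\sqrt d$.

*Proof.* Choose $k+1$ of the $n+1$ directions in the plane $\mathbb F_n^2$. Join two distinct points if the line through them has a chosen direction. Let $\mathcal A$ and $\mathcal B$ be the adjacency matrices of this graph and of its complement.

A nontrivial character of $\mathbb F_n^2$ is trivial on exactly one line through the origin. Hence $\mathcal A$ and $\mathcal B$ have the following joint eigenspaces.

| dimension | eigenvalue of $\mathcal A$ | eigenvalue of $\mathcal B$ |
|---|---|---|
| $1$ | $(k+1)(n-1)$ | $l(n-1)$ |
| $d-1$ | $l-1$ | $-l$ |
| $N-d$ | $-k-1$ | $k$ |

The projection onto the third space is $Q=\big(l(n-1)I-l\mathcal A+k\mathcal B\big)/N$.

*The configuration.* Let $\phi(g):=g(1-g^2)^{-p}$. By the intermediate value theorem there are $a,b>0$ with

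$$
(k+1)a+kb=1,\qquad k\phi(a)=l\phi(b).
$$

Set $\Gamma:=I+a\mathcal A-b\mathcal B$. Its eigenvalues on the three spaces are

$$
\Lambda_0=n-n(n-1)b,\qquad\Lambda_1=n(a+b),\qquad0.
$$

With $\omega:=N\phi(a)/l=N\phi(b)/k$, we have

$$
\phi(\Gamma_{ij})=-\omega Q_{ij}\qquad(i\ne j).\tag{6.1}
$$

Let $r:=\big((1-a^2)/(1-b^2)\big)^p$ and $\Delta:=(k+1)l(r-1)$. Then $rb/a=k/l$ and $k/b=d+\Delta$. It follows that

$$
\Lambda_0=\frac{nb}k(n+\Delta),\qquad\frac dN\Lambda_0-1=\frac{n-1}n\,b\Delta.\tag{6.2}
$$

The numbers $\log r$ and $\log(b/a)$ have the same sign and add up to $\log(k/l)$. In particular $a\asymp b\asymp1/n$, and

$$
r-1\asymp\log r\asymp p(b^2-a^2)\asymp pn^{-2}\log(b/a).
$$

Since $p\le n^2$, we also get $\log(b/a)\asymp\log(k/l)\asymp(k-l)/n$. Now (6.2) gives the asserted size of $\Lambda_0$.

*A spectral inequality.* Let $g_0:=\min\{a,b\}$ and $z:=pg_0^2/(1-g_0^2)$. Since $g_0\le1/(2k+1)\le1/n$, we have $0<z\le1/12$. Also $\phi'(g_0)=(1+2z)\phi(g_0)/g_0$. We claim that

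$$
\omega<\phi'(g_0)\min\{\Lambda_0,\Lambda_1\}.\tag{6.3}
$$

In case (a) we have $g_0=a$ and $\Delta>0$, so $\Lambda_1<N/d<\Lambda_0$. Bernoulli's inequality gives $1/r\ge1-z(b^2/a^2-1)\ge1-z$. Hence

$$
\frac{\phi'(a)\Lambda_1}\omega=(1+2z)\,\frac{l+k/r}n\ge(1+2z)(1-z)>1.
$$

In case (b) we have $g_0=b$ and $\Lambda_0<N/d<\Lambda_1$. Now $1-r\le z(a^2/b^2-1)\le zn/k^2$. As $k\ge5$, this gives $-\Delta/n\le zl^2/k^2\le3z/2$. Hence

$$
\frac{\phi'(b)\Lambda_0}\omega=(1+2z)\Big(1+\frac\Delta n\Big)\ge(1+2z)\Big(1-\frac{3z}2\Big)>1.
$$

This proves (6.3). In particular $\Gamma$ is positive semidefinite of rank $d$, so $\Gamma=X^TX$ for some $X\in\mathcal S(d,N)$.

*Local minimality.* By (6.3), we can choose $0<\chi<\phi'(g_0)$ with $\omega/\chi<\min\{\Lambda_0,\Lambda_1\}$. Put $Y:=\Gamma+(\omega/\chi)Q$.

The function $g\mapsto f(g^2)$ has derivative $2\phi$, and its second derivative exceeds $2\chi$ near $a$ and near $-b$. Let $X'\in\mathcal S(d,N)$ be close to $X$, with Gram matrix $\Gamma'$. Since $\Gamma'-\Gamma$ has zero diagonal, (6.1) gives

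$$
\mathcal E(X')-\mathcal E(X)\ge-2\omega\operatorname{tr}[Q(\Gamma'-\Gamma)]+\chi\|\Gamma'-\Gamma\|_F^2=\chi\big(\|\Gamma'-Y\|_F^2-\|\Gamma-Y\|_F^2\big).
$$

By the Eckart–Young theorem, $\Gamma$ is a best approximation to $Y$ of rank at most $d$. The right side is therefore nonnegative. ∎

*Remark 6.2.* We do not know whether global minimizers obey better bounds than (1.3), or whether the exponent $1/3$ in Corollary 5.3 is optimal.

## Appendix. Moments of the uniform measure

We prove (5.1). Since $d\ge12p$, Stirling's formula gives, for $1\le j\le k$,

$$
\frac{m_k}{m_j}=\prod_{i=j}^{k-1}\frac{i+\beta/2}{i+\beta d/2}\le\prod_{i=j}^{k-1}\frac{i+1}{i+6p}\le C_s\Big(\frac jk\Big)^{6p-1}\le C_s\Big(\frac jk\Big)^{5p}.
$$

Taking $j=K$ and using $Nm_K\le1$, we get

$$
N\sum_{k>K}b_km_k\le C_s\sum_{k>K}k^{p-1}(K/k)^{5p}\le C_sK^p.
$$

The second bound in (5.1) is trivial if $K\le r$. Otherwise take $j=r$ and $k=K-1$. Since $m_r\le(2r/d)^r$,

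$$
1<Nm_{K-1}\le C_{s,r}\,Nd^{-r}K^{-5p},
$$

as required.
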